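\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbf{R}}
\def\S{\mathbb{S}}
\def\X{\mathbb{X}}
\def\A{\mathbb{A}}
\def\E{\mathbb{E}}
\def\M{\mathcal{M}}
\def\I{\mathbf{I}}
\def\a{\alpha}
\def\ee{\varepsilon}

\begin{document}

\title{Upper Semi-Equicontinuity and Convergence of Discounted Values for MDPs with Inf-Compact Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Equicontinuity consists of two one-sided properties. The lower one is known to be useful for proving average-cost optimality equations for Markov decision processes (MDPs). This paper shows that the upper one controls the convergence of discounted values as the discount factor tends to 1. We consider MDPs with weakly continuous transition probabilities, inf-compact costs, and a finite optimal average cost, whose discounted relative value functions are pointwise bounded and grow no faster than the costs. We measure the failure of upper semi-equicontinuity by a defect function, and we prove that at every state the oscillation of the centered discounted values is at most the supremum of the means of this defect over optimal invariant measures. Equality is possible, even under lower semi-equicontinuity. It follows that the relative value functions converge to an upper semi-continuous function if and only if the defect vanishes. For compact state spaces and bounded minimal one-step costs, a similar bound holds for values per unit time. The results are applied to convex MDPs. The paper also describes a finite partially observable MDP whose relative value functions are bounded and lower semi-equicontinuous but do not converge.
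\end{abstract}

\section{Introduction}

For a Markov decision process (MDP) with finite state and action sets and with an optimal average cost $w^*$ that does not depend on the initial state, the optimal discounted costs have the expansion
\begin{equation}\label{eq:exp}
v_\a(x)=\frac{w^*}{1-\a}+h(x)+o(1),\qquad \a\uparrow1;
\end{equation}
see Blackwell~\cite{Bla}. In particular, the discounted relative value functions $u_\a=v_\a-\inf_x v_\a(x)$ converge. For infinite state spaces they may diverge \cite[Section~7]{FL}, and the general theory works along sequences of discount factors. Feinberg, Kasyanov, and Liang~\cite{FKL} split equicontinuity into lower and upper semi-equicontinuity. They derived the average-cost optimality equation (ACOE) from their Assumption~\textbf{LEC}, which contains only the lower property and postulates convergence along one sequence. The upper property is not used in their optimality equations.

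This paper asks what the upper property does for an MDP, and which of the two properties is responsible for \eqref{eq:exp}. Let $h_\a=v_\a-w^*/(1-\a)$, and let
\[
\omega(x)=\inf_{\delta>0}\ \sup_{y\in B_\delta(x)}\ \limsup_{\a\uparrow1}\,[u_\a(y)-u_\a(x)].
\]
This function vanishes wherever $\{u_\a\}$ is upper semi-equicontinuous. For weakly continuous transition probabilities and inf-compact costs, under the boundedness and growth Assumptions~\textbf{B} and \textbf{G} stated below, we prove that for every state $x$
\begin{equation}\label{eq:osc}
\limsup_{\a\uparrow1}h_\a(x)-\liminf_{\a\uparrow1}h_\a(x)\le\sup_{\nu\in\M}\int\omega\,d\nu,
\end{equation}
where $\M$ is the set of invariant state-action distributions with mean cost $w^*$. Thus a one-sided condition, imposed almost everywhere with respect to these distributions, implies \eqref{eq:exp} at all states. Lower semi-equicontinuity does not imply \eqref{eq:exp}, and it does not improve the constant in \eqref{eq:osc}.

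The closest earlier result is due to Davini, Fathi, Iturriaga, and Zavidovique~\cite{DFIZ}. They proved \eqref{eq:exp} for deterministic problems on a compact space in which all transitions are allowed and the cost is continuous; there the family $\{u_\a\}$ is equicontinuous. Ishii, Mitake, and Tran~\cite{IMT} obtained counterparts for degenerate elliptic equations, assuming equicontinuity. We borrow from \cite{DFIZ} the idea of testing optimality inequalities against invariant measures and against discounted occupation measures. The argument in \cite{DFIZ} compares uniform cluster points. We do not assume that cluster points exist, and we use a quantitative reverse Fatou lemma instead. For values per unit time, convergence under two-sided equicontinuity on precompact spaces was proved by Renault~\cite{Ren}. Cannarsa et al.~\cite{CGMQ} characterized uniform cluster points, and Avrachenkov et al.~\cite{AGG} identified the pointwise limit when it exists and is continuous. Feinberg and Liang~\cite{FL} proved the convergence of $u_\a$ for a setup-cost inventory model.

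Section~\ref{sec:known} collects the definitions and known facts. Section~\ref{sec:fatou} introduces the upper defect and proves the reverse Fatou lemma. Section~\ref{sec:main} contains inequality \eqref{eq:osc} and the resulting convergence criterion. For uniformly bounded $u_\a$, Section~\ref{sec:acoe} identifies the limit and relates it to Assumption~\textbf{LEC}. Section~\ref{sec:gain} treats values per unit time on compact state spaces. Section~\ref{sec:appl} is devoted to convex and partially observable MDPs.

\section{Known Facts on Semi-Equicontinuity and MDPs}\label{sec:known}

Let $\S$ be a metric space, and let $B_\delta(s)$ be the open ball with center $s$ and radius $\delta$. The upper and lower semi-continuous envelopes of a function $f$ are
\[
\overline f(s)=\inf_{\delta>0}\sup_{B_\delta(s)}f,\qquad \underline f(s)=\sup_{\delta>0}\inf_{B_\delta(s)}f .
\]
We write $\mu(f)=\int f\,d\mu$. For an arbitrary function $f\ge0$ this means the upper integral, that is, the infimum of $\mu(g)$ over Borel functions $g\ge f$. A sequence $\{f_k\}$ is \emph{asymptotically uniformly integrable (a.u.i.)} with respect to (w.r.t.) measures $\{\mu_k\}$ if
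\[
\lim_{K\to\infty}\limsup_{k\to\infty}\mu_k\big(|f_k|\,\I\{|f_k|\ge K\}\big)=0 .
\]
Here a single function or measure is treated as a constant sequence.

\begin{definition}[{\cite[Definitions 3.2 and 3.7]{FKL}}]
A family $\mathcal F$ of real-valued functions is \emph{lower semi-equicontinuous at} $s$ if for each $\ee>0$ there is $\delta>0$ such that $f(s')>f(s)-\ee$ for all $s'\in B_\delta(s)$ and $f\in\mathcal F$. It is \emph{upper semi-equicontinuous at} $s$ if $-\mathcal F$ is lower semi-equicontinuous at $s$. If no point is mentioned, the property is required at all points. Functions $f_n$ \emph{semi-converge uniformly from below} to $f$ if $\limsup_n\sup_s[f(s)-f_n(s)]\le0$. We use the same term for families indexed by $\a\uparrow1$.
\end{definition}

\begin{lemma}[{\cite[Corollary 3.13]{FKL}}]\label{lm:FKL}
If real-valued lower semi-continuous functions $f_n$ converge pointwise and semi-converge uniformly from below to a real-valued lower semi-continuous function, then $\{f_n\}$ is lower semi-equicontinuous.
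\end{lemma}

An MDP is given by state and action spaces $\X$ and $\A$, which are Borel subsets of Polish spaces, a Borel cost function $c:\X\times\A\to\R\cup\{+\infty\}$ bounded below, and a transition probability $q$. For a policy $\pi$ let $v^\pi_{N,\a}(x)=\E^\pi_x\sum_{t=0}^{N-1}\a^tc(x_t,a_t)$, and let $v_{N,\a}=\inf_\pi v^\pi_{N,\a}$. For $\a\in[0,1)$ the infinite-horizon value is denoted by $v_\a$. We set
\[
w^*=\inf_{x,\pi}\limsup_{N\to\infty}\frac{v^\pi_{N,1}(x)}N,\qquad m_\a=\inf_xv_\a(x),\qquad u_\a=v_\a-m_\a,\qquad U=\sup_{\a\in[0,1)}u_\a .
\]
We write $qf(x,a)=\int f(y)q(dy|x,a)$. If $\mu$ is a measure on $\X\times\A$ and $f$ is a function on $\X$, then $\mu(f)$ and the words ``$\mu$-a.e.'' refer to the marginal of $\mu$ on $\X$. The function $c$ is \emph{inf-compact} if the sets $\{c\le K\}$, $K\in\R$, are compact.

\medskip\noindent\textbf{Assumption W*.} The restriction of $c$ to $C\times\A$ is inf-compact for each compact $C\subset\X$, and $qf$ is continuous for each bounded continuous $f$.

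\medskip\noindent\textbf{Assumption Wu.} Assumption~\textbf{W*} holds, and $c$ is inf-compact on $\X\times\A$.

\medskip\noindent\textbf{Assumption B.} $w^*<+\infty$, and $U(x)<+\infty$ for all $x\in\X$.

\medskip
For compact $\X$, Assumptions~\textbf{W*} and \textbf{Wu} coincide. Under Assumption~\textbf{B}, $m_\a$ and $v_\a$ are finite.

\begin{theorem}[{Feinberg et al.~\cite[Theorem 2]{FKZ}}]\label{th:disc}
Let Assumption~\textbf{W*} hold and $\a\in[0,1)$. The functions $v_{N,\a}$ and $v_\a$ are lower semi-continuous, $v_{N+1,\a}=\min_a[c+\a qv_{N,\a}]$, $v_{N,\a}\to v_\a$, and $v_\a=\min_a[c+\a qv_\a]$. There is a stationary optimal policy $\phi_\a$.
\end{theorem}

In particular, if Assumption~\textbf{B} also holds, then $U$ is lower semi-continuous and
\begin{equation}\label{eq:dcoe}
(1-\a)m_\a+u_\a(x)=\min_{a\in\A}\,[c(x,a)+\a\,qu_\a(x,a)],\qquad x\in\X .
\end{equation}

\begin{theorem}[{\cite{FKZ}; see \cite[Theorem 7.2]{FKL}}]\label{th:acoi}
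Let Assumptions~\textbf{W*} and \textbf{B} hold. Then $(1-\a)m_\a\to w^*$ as $\a\uparrow1$. For each sequence $\a_n\uparrow1$, the function $\tilde u(x)=\liminf_{n\to\infty,\,y\to x}u_{\a_n}(y)$ is lower semi-continuous, and some stationary policy $\phi$ satisfies
\begin{equation}\label{eq:acoi}
w^*+\tilde u(x)\ge c(x,\phi(x))+q\tilde u(x,\phi(x)),\qquad x\in\X .
\end{equation}
\end{theorem}

\noindent\textbf{Assumption LEC} (for a sequence $\a_n\uparrow1$)\textbf{.} The sequence $\{u_{\a_n}\}$ (i) is lower semi-equicontinuous, (ii) converges pointwise, and (iii) is a.u.i.\ w.r.t.\ $q(\cdot|x,a)$ for all $x$ and $a$.

\begin{theorem}[{\cite[Theorem 7.5]{FKL}}]\label{th:acoe}
Under Assumptions~\textbf{W*}, \textbf{B}, and \textbf{LEC}, the function $u=\lim_nu_{\a_n}$ satisfies the ACOE $w^*+u=\min_a[c+qu]$, and a stationary policy attains the minimum.
\end{theorem}

\section{The Upper Defect and Reverse Fatou's Lemma}\label{sec:fatou}

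We start with what the lower property gives. The next lemma is known: it combines the sequential compactness of epi-convergence with the results of Dolecki, Salinetti, and Wets~\cite{DSW}.

\begin{lemma}\label{lm:sub}
A pointwise bounded lower semi-equicontinuous sequence $\{f_n\}$ on a separable metric space has a pointwise convergent subsequence.
\end{lemma}

\begin{proof}
Pass to a subsequence such that $\inf_Of_n$ converges in $[-\infty,+\infty]$ for each set $O$ from a countable base. For given $s$ and $\ee>0$, some such $O\ni s$ satisfies $f_n(s)-\ee\le\inf_Of_n\le f_n(s)$ for all $n$. Hence $\limsup_nf_n(s)\le\liminf_nf_n(s)+\ee$.
\end{proof}

Thus, under Assumption~\textbf{B}, condition \textbf{LEC}(i) implies \textbf{LEC}(ii) for a subsequence. To compare different subsequences we need the following quantity.

\begin{definition}[Upper defect]
The \emph{upper defect} of a family $\{f_\a\}_{\a\in[0,1)}$ of real-valued functions on $\S$ is
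\[
\omega(s)=\inf_{\delta>0}\ \sup_{s'\in B_\delta(s)}\ \limsup_{\a\uparrow1}\,[f_\a(s')-f_\a(s)]\in[0,+\infty].
\]
\end{definition}

\begin{remark}\label{rem:def}
Upper semi-equicontinuity at $s$ implies $\omega(s)=0$. The latter condition is weaker, since it requires no uniformity in $s'$ when $\a\uparrow1$. If $f_\a$ converges pointwise to a real-valued function $f$, then $\omega=\overline f-f$.
\end{remark}

\begin{theorem}[Reverse Fatou's lemma with the upper defect]\label{th:fatou}
Let probability measures $\mu_k$ on a separable metric space converge weakly to $\mu$. Let $f_\a$ and $F$ be real-valued Borel functions such that $0\le f_\a\le F$, $\mu(F)<+\infty$, and $F$ is a.u.i.\ w.r.t.\ $\{\mu_k\}$. Then
\[
\limsup_{k\to\infty}\ \limsup_{\a\uparrow1}\,[\mu_k(f_\a)-\mu(f_\a)]\le\mu(\omega).
\]
\end{theorem}

\begin{proof}
After omitting finitely many indices, $\mu_k(F)<+\infty$ for all $k$. By Skorokhod's theorem \cite[Theorem 6.7]{Bil}, there are random elements $Y_k$ and $Y$ with distributions $\mu_k$ and $\mu$ such that $Y_k\to Y$ almost surely. For each $k$ choose a sequence $\a_n\uparrow1$, depending on $k$, along which the inner upper limit is attained, and set
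\[
Z_k=\limsup_{n\to\infty}\,[f_{\a_n}(Y_k)-f_{\a_n}(Y)]^+ .
\]
The variables under the upper limit are dominated by $F(Y_k)$. Hence $Z_k\le F(Y_k)$, and by Fatou's lemma the inner upper limit is at most $\E Z_k$. The definition of $\omega$ gives $\limsup_kZ_k\le\omega(Y)$ almost surely. For $K>0$,
\[
\E Z_k\le\E\min\{Z_k,K\}+\mu_k(F\,\I\{F\ge K\}).
\]
By Fatou's lemma, the upper limit of the first summand is at most $\mu(g)$ for each Borel $g\ge\omega$. It remains to let $k\to\infty$ and then $K\to\infty$.
\end{proof}

Each of the two one-sided properties arises naturally. The following lemma is the argument of Gale, Klee, and Rockafellar~\cite{GKR} applied to a family. A \emph{polyhedron} is an intersection of finitely many closed half-spaces in $\R^d$, and a \emph{polytope} is a bounded polyhedron.

\begin{lemma}\label{lm:GKR}
Let $\S$ be a polyhedron and $0\le f_\a\le F<+\infty$ on $\S$. If all $f_\a$ are convex, then $\{f_\a\}$ is upper semi-equicontinuous. If all $f_\a$ are concave, then $\{f_\a\}$ is lower semi-equicontinuous.
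\end{lemma}

\begin{proof}
Fix $s\in\S$. Choose $r>0$ such that the inequalities defining $\S$ that are strict at $s$ hold on $Q=\{z:\|z-s\|_\infty\le r\}$. Let $M$ be the largest value of $F$ at the vertices of $\S\cap Q$. If $s'\in\S$ and $t=\|s'-s\|_\infty/r\in(0,1]$, then $z=s+(s'-s)/t\in\S\cap Q$ and $s'=(1-t)s+tz$. So $f_\a(s')\le f_\a(s)+tM$ in the convex case, and $f_\a(s')\ge f_\a(s)-tF(s)$ in the concave case.
\end{proof}

\section{Oscillation and Convergence of Discounted Relative Value Functions}\label{sec:main}

We use the following growth condition, which holds whenever $U$ is bounded.

\medskip\noindent\textbf{Assumption G.} There is $L>0$ such that $U(x)\le L(1+|c(x,a)|)$ for all $x\in\X$ and $a\in\A$.

\medskip
A probability measure $\nu$ on $\X\times\A$ is \emph{invariant} if $\nu(qf)=\nu(f)$ for all bounded continuous $f$, and hence for all nonnegative Borel $f$. Let $\M$ be the set of invariant measures with $\nu(c)=w^*$; we call them \emph{optimal}. From now on $\omega$ is the upper defect of $\{u_\a\}$, and
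\[
\Delta=\sup_{\nu\in\M}\nu(\omega),\qquad h_\a=v_\a-\frac{w^*}{1-\a},\qquad H=\limsup_{\a\uparrow1}h_\a .
\]
Observe that $h_\a=u_\a+d_\a$, where $d_\a=m_\a-w^*/(1-\a)=\inf_xh_\a(x)$. The next theorem is the main result of the paper.

\begin{theorem}[Oscillation inequality]\label{th:main}
Let Assumptions~\textbf{Wu}, \textbf{B}, and \textbf{G} hold. Then $\M\ne\emptyset$, the numbers $d_\a$ are bounded as $\a\uparrow1$, and for each $R>0$
\begin{equation}\label{eq:main}
\limsup_{\beta\uparrow1}\ \sup_{x:\,u_\beta(x)\le R}\,[H(x)-h_\beta(x)]\le\Delta .
\end{equation}
In particular, \eqref{eq:osc} holds for all $x\in\X$.
\end{theorem}

\begin{corollary}[Convergence criterion]\label{cor:conv}
Under Assumptions~\textbf{Wu}, \textbf{B}, and \textbf{G}, the following statements are equivalent:
\begin{itemize}
\item[\rm(i)] $\Delta=0$, that is, $\omega=0$ $\nu$-a.e.\ for each $\nu\in\M$;
\item[\rm(ii)] as $\a\uparrow1$, the functions $u_\a$ converge at every state to a function $u$ that is upper semi-continuous at $\nu$-a.e.\ point for each $\nu\in\M$.
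\end{itemize}
In this case \eqref{eq:exp} holds, $u=h-\inf h$, and $u_\a$ semi-converges uniformly from below to $u$ on each set where $U$ is bounded. In particular, $u_\a$ converges pointwise to an upper semi-continuous function if and only if $\omega\equiv0$.
\end{corollary}

Statement (i) holds if $\{u_\a\}$ is upper semi-equicontinuous at $\nu$-a.e.\ point for each $\nu\in\M$. It is not necessary for convergence alone: in \cite[Example 7.6]{FKL}, $u_\a$ does not depend on $\a$, while $\Delta=1$. The next example shows that \eqref{eq:osc} can be an equality for a lower semi-equicontinuous family, and that Assumption~\textbf{Wu} cannot be replaced with \textbf{W*}.

\begin{example}\label{ex:sharp}
Let $g_n=1$ if $k!\le n<(k+1)!$ for an even $k$, and $g_n=0$ otherwise. Put $G_\a(n)=(1-\a)\sum_{t\ge0}\a^tg_{n+t}$ and $G_\a(\infty)=1$. The choice $1-\a=1/(k!\sqrt k)$ shows that, for finite $n$, the lower and upper limits of $G_\a(n)$ as $\a\uparrow1$ are $0$ and $1$.

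Let $\X=\{1,2,\dots,\infty\}\times\{0,1\}$ with its natural compact topology, and $\A=\{0,1\}$. The action $a$ moves $(n,i)$ to $(n+1,a)$, where $\infty+1=\infty$, at the cost
\[
c((n,i),a)=i-a+\I\{n<\infty,\ a\ne g_n\}.
\]
This function is lower semi-continuous, so Assumption~\textbf{Wu} holds. Actions $a_0,a_1,\dots$ have the discounted cost
\[
i+\sum_{t\ge0}\a^t\big[\I\{n<\infty,\ a_t\ne g_{n+t}\}-(1-\a)a_t\big].
\]
Termwise minimization gives $v_\a(n,i)=i-G_\a(n)$. Therefore $m_\a=-1$, $0\le u_\a\le2$, Assumptions~\textbf{B} and \textbf{G} hold, and $w^*=0$. Since $u_\a(n,i)\ge u_\a(\infty,i)$, the family $\{u_\a\}$ is lower semi-equicontinuous. Invariant measures are concentrated on the two states $(\infty,i)$, at which $\omega=1$. Thus, for finite $n$, both sides of \eqref{eq:osc} equal $1$.

Now delete the states $(\infty,i)$. The functions $u_\a$ do not change, because $\sup_{n<\infty}G_\a(n)=1$. Assumptions~\textbf{W*}, \textbf{B}, and \textbf{G} hold, and $\{u_\a\}$ is equicontinuous since the space is discrete. Nevertheless, $u_\a$ diverges at every state.\hfill$\square$
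\end{example}

Adding a constant to $c$ changes neither $u_\a$, $h_\a$, and $\M$, nor the validity of the assumptions. So in the proofs in Sections~\ref{sec:main}--\ref{sec:gain} we suppose that $c\ge0$.

\begin{lemma}\label{lm:occ}
Let Assumption~\textbf{Wu} hold and $c\ge0$. Let $\mu_k$ be probability measures on $\X\times\A$ such that $\mu_k(c)\to\ell<+\infty$ and $\mu_k(qf)-\mu_k(f)\to0$ for each bounded continuous $f$. Then a subsequence converges weakly to an invariant measure $\nu$ with $\nu(c)\le\ell$. If $\nu(c)=\ell$, then $c$ is a.u.i.\ w.r.t.\ this subsequence.
\end{lemma}

\begin{proof}
The sets $\{c\le K\}$ are compact and $\mu_k\{c>K\}\le\mu_k(c)/K$. By Prokhorov's theorem, we may suppose that $\mu_k\to\nu$ weakly. The measure $\nu$ is invariant because $qf$ is bounded and continuous together with $f$. The function $c_K=\min\{c,K\}$ is bounded and lower semi-continuous, so $\nu(c_K)\le\liminf_k\mu_k(c_K)\le\ell$. Hence $\nu(c)\le\ell$. Since $c\,\I\{c\ge2K\}\le2(c-c_K)$,
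\[
\limsup_{k\to\infty}\mu_k(c\,\I\{c\ge2K\})\le2(\ell-\nu(c_K)).
\]
If $\nu(c)=\ell$, the right-hand side tends to $0$ as $K\to\infty$.
\end{proof}

For $\beta\in(0,1)$ and $x\in\X$ consider the optimal discounted occupation measure
\[
\mu_{\beta,x}=(1-\beta)\sum_{t\ge0}\beta^tP_x^{\phi_\beta}\{(x_t,a_t)\in\cdot\}.
\]
For nonnegative or bounded Borel functions $f$ on $\X$,
\begin{equation}\label{eq:occ}
\mu_{\beta,x}(c)=(1-\beta)v_\beta(x),\qquad \mu_{\beta,x}(f)=(1-\beta)f(x)+\beta\mu_{\beta,x}(qf).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1.} Let $\nu$ be invariant and $\nu(c)<+\infty$. Then $\nu(U)<+\infty$ by Assumption~\textbf{G}. By \eqref{eq:dcoe},
\begin{equation}\label{eq:sub}
(1-\a)m_\a+u_\a\le c+\a\,qu_\a\qquad\text{on }\X\times\A .
\end{equation}
Integration w.r.t.\ $\nu$ gives $(1-\a)[m_\a+\nu(u_\a)]\le\nu(c)$. Since $u_\a\ge0$ and $(1-\a)m_\a\to w^*$, we have $\nu(c)\ge w^*$. Thus each invariant measure with $\nu(c)\le w^*$ belongs to $\M$. In addition,
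\begin{equation}\label{eq:inv}
d_\a+\nu(u_\a)\le0,\qquad \nu\in\M,\ \a\in[0,1).
\end{equation}

\emph{Step 2.} Fix $\beta$ and $x$, and let $\mu=\mu_{\beta,x}$. By \eqref{eq:occ}, $\mu(U)\le L(1+(1-\beta)v_\beta(x))<+\infty$. Replace $\a\,qu_\a$ in \eqref{eq:sub} with the larger function $qu_\a$ and integrate w.r.t.\ $\mu$. In view of \eqref{eq:occ},
\[
(1-\a)m_\a\le(1-\beta)v_\beta(x)+\frac{1-\beta}\beta\,[\mu(u_\a)-u_\a(x)].
\]
Letting $\a\uparrow1$, we obtain
\begin{equation}\label{eq:key}
\limsup_{\a\uparrow1}\,[u_\a(x)-\mu_{\beta,x}(u_\a)]\le\beta h_\beta(x).
\end{equation}
In particular, $\beta h_\beta(x)\ge-L(1+(1-\beta)v_\beta(x))$, and the right-hand side tends to $-L(1+w^*)$ as $\beta\uparrow1$. Since $d_\beta\ge h_\beta(x)-U(x)$, it follows that $\liminf_{\beta\uparrow1}d_\beta>-\infty$.

\emph{Step 3.} Let $\beta_k\uparrow1$, let $y_k$ be states with $u_{\beta_k}(y_k)\le R$, and let $\mu_k=\mu_{\beta_k,y_k}$. By \eqref{eq:occ}, these measures satisfy the conditions of Lemma~\ref{lm:occ} with $\ell=w^*$. Pass to a subsequence converging weakly to an invariant $\nu$ with $\nu(c)\le w^*$. By Step~1, $\nu\in\M$. Hence $\M\ne\emptyset$, and \eqref{eq:inv} gives $d_\a\le0$. So $d_\a$ is bounded as $\a\uparrow1$, the function $H$ is finite, and the sequence $h_{\beta_k}(y_k)$ is bounded. Since $\nu(c)=\ell$, the function $c$ is a.u.i.\ w.r.t.\ $\{\mu_k\}$. By Assumption~\textbf{G}, so is $U$.

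Inequality \eqref{eq:inv} implies
\[
h_\a(y_k)\le[u_\a(y_k)-\mu_k(u_\a)]+[\mu_k(u_\a)-\nu(u_\a)].
\]
Together with \eqref{eq:key}, this gives
\[
H(y_k)-\beta_kh_{\beta_k}(y_k)\le\limsup_{\a\uparrow1}\,[\mu_k(u_\a)-\nu(u_\a)].
\]
We apply Theorem~\ref{th:fatou} with $F=U$ to the marginals on $\X$ and conclude that
\[
\limsup_{k\to\infty}\,[H(y_k)-h_{\beta_k}(y_k)]\le\nu(\omega)\le\Delta .
\]
The initial sequence $(\beta_k,y_k)$ can be chosen so that $H(y_k)-h_{\beta_k}(y_k)$ tends to the left-hand side of \eqref{eq:main}. This proves \eqref{eq:main}. Taking $R>U(x)$ gives \eqref{eq:osc}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
By Remark~\ref{rem:def}, (ii) implies (i). Let (i) hold. By Theorem~\ref{th:main}, $h_\a$ converges pointwise to a finite function $h=H$, which is bounded below. Since $d_\a=\inf h_\a$, we have $\limsup_{\a\uparrow1}d_\a\le\inf h$. Choose states $y_\beta$ with $u_\beta(y_\beta)\le1-\beta$. By \eqref{eq:main},
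\[
d_\beta\ge h_\beta(y_\beta)-(1-\beta)\ge h(y_\beta)-o(1)\ge\inf h-o(1),\qquad\beta\uparrow1 .
\]
Thus $d_\a\to\inf h$ and $u_\a\to u=h-\inf h$. Now $\omega=\overline u-u$, which proves (ii) and the last assertion. Uniform semi-convergence follows from \eqref{eq:main} and the convergence of $d_\a$.
\end{proof}

\section{Optimality Equations and Assumption LEC}\label{sec:acoe}

In this section $U$ is bounded, and $u$ and $h$ are the limits from Corollary~\ref{cor:conv}. Statement~(ii) below extends the first formula in \cite[Proposition 1.2]{DFIZ}. Statement~(iii) reduces Assumption~\textbf{LEC} to a condition on optimal invariant measures.

\begin{theorem}[Properties of the limit]\label{th:limit}
Let Assumptions~\textbf{Wu} and \textbf{B} hold, $U$ be bounded, and $\Delta=0$. Then:
\begin{itemize}
\item[\rm(i)] $w^*+u(x)=\inf_{a\in\A}[c(x,a)+qu(x,a)]$ for all $x\in\X$;
\item[\rm(ii)] $h$ is the largest bounded Borel function $g$ such that $w^*+g\le c+qg$ on $\X\times\A$ and $\nu(\overline g)\le0$ for all $\nu\in\M$;
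\item[\rm(iii)] the following conditions are equivalent, and they imply that a stationary policy attains the infimum in {\rm(i)}:
\begin{itemize}
\item[\rm(a)] Assumption~\textbf{LEC} holds for every sequence $\a_n\uparrow1$;
\item[\rm(b)] Assumption~\textbf{LEC} holds for some sequence $\a_n\uparrow1$;
\item[\rm(c)] $u$ is lower semi-continuous at $\nu$-a.e.\ point for each $\nu\in\M$.
\end{itemize}
\end{itemize}
\end{theorem}

Upper semi-equicontinuity alone does not imply (a)--(c), and the infimum in (i) may not be attained.

\begin{example}
Let $\X=[0,1]\cup\{2\}$ and $\A=[0,1]$, and let the next state be equal to the action. For $x\in[0,1]$ set $c(x,a)=x-a$ if $a\le2x$, and $c(x,a)=+\infty$ otherwise. Set $c(2,a)=0$. Then
\[
v_\a(x)=x-(1-\a)\sum_{t\ge0}\a^t\min\{2^{t+1}x,1\},\quad x\in[0,1],\qquad v_\a(2)=\a\min_{[0,1]}v_\a .
\]
Assumptions~\textbf{Wu} and \textbf{B} hold, $U\le2$, and $w^*=0$. The functions $u_\a$ are convex on $[0,1]$, so they are upper semi-equicontinuous by Lemma~\ref{lm:GKR}. The limit is $h(0)=0$, $h(x)=x-1$ for $x\in(0,1]$, and $h(2)=-1$. The infimum in (i) is not attained at $x=2$, and Assumption~\textbf{LEC} fails for every sequence.\hfill$\square$
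\end{example}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
(i) Bounded convergence in \eqref{eq:sub} gives $w^*+u\le c+qu$. By Corollary~\ref{cor:conv}, for each $\ee>0$ we have $\a u_\a\ge u-\ee$ on $\X$ when $\a$ is close to $1$. Then the right-hand side of \eqref{eq:dcoe} is at least $\inf_a[c+qu]-\ee$. This gives the opposite inequality.

(ii) By (i), $w^*+h\le c+qh$. For $\nu\in\M$, Corollary~\ref{cor:conv} and \eqref{eq:inv} give $\nu(\overline h)=\nu(h)=\lim_{\a\uparrow1}\nu(h_\a)\le0$. Let $g$ be any function with the stated properties. Integrating $w^*+g\le c+qg$ w.r.t.\ $\mu_{\beta,x}$ and using \eqref{eq:occ}, we get
\[
g(x)\le\beta h_\beta(x)+\mu_{\beta,x}(g)\le\beta h_\beta(x)+\mu_{\beta,x}(\overline g).
\]
By Step~3 of the proof of Theorem~\ref{th:main}, $\mu_{\beta_k,x}\to\nu\in\M$ weakly for some $\beta_k\uparrow1$. Since $\overline g$ is bounded and upper semi-continuous, $g(x)\le h(x)+\nu(\overline g)\le h(x)$.

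(iii) Clearly (a) implies (b). The limit of a lower semi-equicontinuous sequence is lower semi-continuous, so (b) implies (c). Let (c) hold and $\a_n\uparrow1$. Take $\tilde u$ and $\phi$ from Theorem~\ref{th:acoi}. Uniform semi-convergence from below and pointwise convergence give $\underline u\le\tilde u\le u$. Hence $D=u-\tilde u$ satisfies $0\le D\le\overline u-\underline u$. By (i) and \eqref{eq:acoi}, $D(y)\le qD(y,\phi(y))$ for all $y\in\X$.

Fix $x$ and let $\mu_N=N^{-1}\sum_{t<N}P^\phi_x\{(x_t,a_t)\in\cdot\}$. Then $D(x)\le\mu_N(D)$. Iteration of \eqref{eq:acoi} gives $\mu_N(c)\le w^*+\tilde u(x)/N$. Also $|\mu_N(qf)-\mu_N(f)|\le2\sup|f|/N$. By Lemma~\ref{lm:occ} and Step~1 of the proof of Theorem~\ref{th:main}, a subsequence of $\{\mu_N\}$ converges weakly to some $\nu\in\M$. The function $\overline u-\underline u$ is bounded and upper semi-continuous, and it vanishes $\nu$-a.e.\ by (c) and Corollary~\ref{cor:conv}. Therefore $D(x)\le\nu(\overline u-\underline u)=0$.

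So $u=\tilde u$ is lower semi-continuous. Lemma~\ref{lm:FKL} gives \textbf{LEC}(i). Conditions \textbf{LEC}(ii, iii) hold because the functions $u_\a$ converge and are uniformly bounded. This proves (a). The infimum is attained by Theorem~\ref{th:acoe}.
\end{proof}

\begin{corollary}[Sufficient condition for Assumption \textbf{LEC}]
Let Assumptions~\textbf{Wu} and \textbf{B} hold and $U$ be bounded. If $\{u_\a\}$ is equicontinuous at $\nu$-a.e.\ point for each $\nu\in\M$, then Assumption~\textbf{LEC} holds for every sequence $\a_n\uparrow1$.
\end{corollary}

\begin{proof}
We have $\Delta=0$, and $u$ is continuous at each point of equicontinuity. So condition (c) of Theorem~\ref{th:limit} holds.
\end{proof}

\section{Convergence of Values per Unit Time}\label{sec:gain}

Here we drop Assumption~\textbf{B}, so long-run costs may depend on the initial state. We assume instead that
\begin{equation}\label{eq:bdd}
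\sup_{x\in\X}\inf_{a\in\A}c(x,a)<+\infty .
\end{equation}
Under Assumption~\textbf{W*}, the policy $\phi_0$ then has bounded one-step costs, and the functions $V_\a=(1-\a)v_\a$ are uniformly bounded. Let $\omega_0$ be the upper defect of $\{V_\a\}$. Let $\Delta_0$ be the supremum of $\nu(\omega_0)$ over invariant measures with $\nu(c)<+\infty$.

\begin{theorem}[Oscillation inequality for values per unit time]\label{th:gain}
Let $\X$ be compact, and let Assumption~\textbf{W*} and \eqref{eq:bdd} hold. Then for all $x\in\X$
\begin{equation}\label{eq:gain}
\limsup_{\a\uparrow1}V_\a(x)\le\Delta_0+\min\Big\{\liminf_{\a\uparrow1}V_\a(x),\ \liminf_{N\to\infty}\frac{v_{N,1}(x)}N\Big\}.
\end{equation}
If $\Delta_0=0$, in particular if $\{V_\a\}$ is upper semi-equicontinuous, then $V_\a(x)$ and $v_{N,1}(x)/N$ converge to the same limit.
\end{theorem}

\begin{proof}
Fix $x$, and let $\ell$ be either of the lower limits in \eqref{eq:gain}. Choose measures $\mu_k$ with $\mu_k(c)\to\ell$ as follows. In the first case $\mu_k=\mu_{\beta_k,x}$ with $\beta_k\uparrow1$. In the second case $\mu_k=N_k^{-1}\sum_{t<N_k}P_x^{\pi_k}\{(x_t,a_t)\in\cdot\}$, where $N_k\to\infty$ and $v^{\pi_k}_{N_k,1}(x)\le v_{N_k,1}(x)+1$. By Lemma~\ref{lm:occ}, we may suppose that $\mu_k$ converges weakly to an invariant $\nu$ with $\nu(c)\le\ell$.

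By Theorem~\ref{th:disc}, $V_\a\le(1-\a)c+\a\,qV_\a$. Integration w.r.t.\ $\nu$ gives $\nu(V_\a)\le\nu(c)\le\ell$. Iteration gives, for every policy $\pi$,
\[
V_\a(x)-\E^\pi_xV_\a(x_t)\le(1-\a)v^\pi_{t,1}(x).
\]
The left-hand side is bounded uniformly in $t$ and $\a$. For the policy and the epochs $t$ that occur in the definition of $\mu_k$, the costs $v^\pi_{t,1}(x)$ are finite. Averaging over $t$ and applying Fatou's lemma, we obtain $\limsup_{\a\uparrow1}[V_\a(x)-\mu_k(V_\a)]\le0$. Since
\[
V_\a(x)\le[V_\a(x)-\mu_k(V_\a)]+[\mu_k(V_\a)-\nu(V_\a)]+\ell,
\]
Theorem~\ref{th:fatou} with a constant $F$ gives $\limsup_{\a\uparrow1}V_\a(x)\le\nu(\omega_0)+\ell$. This proves \eqref{eq:gain}.

Let $\Delta_0=0$. Then $V=\lim_{\a\uparrow1}V_\a(x)$ exists and $\liminf_Nv_{N,1}(x)/N\ge V$. The upper limit is estimated by a Tauberian argument in the spirit of Lehrer and Sorin~\cite{LS}. Fix $\ee\in(0,1)$, and choose $K\ge0$ such that $v_{n,1}(x)\ge n(V-\ee^2)-K$ for all $n$. For $N\ge2$ let $\a=1-1/N$, $S_n=v^{\phi_\a}_{n,1}(x)$, and $R_n=S_n-n(V-\ee^2)+K\ge0$. Since $V_\a(x)=(1-\a)^2\sum_{n\ge1}\a^{n-1}S_n$, for large $N$
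\[
N^{-2}\sum_{n\ge1}\a^{n-1}R_n=V_\a(x)-V+\ee^2+K/N\le2\ee^2 .
\]
The interval $[N,(1+\ee)N]$ contains at least $\ee N$ integers $n$, and $\a^{n-1}\ge1/16$ for each of them. So $R_n\le32\ee N$ for one of these integers. As $c\ge0$,
\[
v_{N,1}(x)\le S_N\le S_n\le nV+R_n\le N[(1+\ee)V+32\ee].
\]
Letting $N\to\infty$ and then $\ee\downarrow0$ completes the proof.
\end{proof}

\section{Applications to Convex and Partially Observable MDPs}\label{sec:appl}

By Lemma~\ref{lm:GKR}, on a polyhedron convexity provides the upper property and concavity provides the lower one. This section compares the consequences.

\subsection{Convex MDPs}

We call an MDP \emph{convex} if $\X\subset\R^d$ is convex, $\A$ is a convex subset of a vector space, $c$ is convex, and $qf$ is convex on $\{c<+\infty\}$ for each convex lower semi-continuous $f:\X\to[0,+\infty)$. The last condition holds for affine dynamics with independent identically distributed random coefficients. No controllability or ergodicity is assumed.

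\begin{theorem}\label{th:convex}
{\rm(i)} If a convex MDP on a polyhedron satisfies Assumptions~\textbf{Wu}, \textbf{B}, and \textbf{G}, then \eqref{eq:exp} holds and $u_\a$ converges pointwise.

{\rm(ii)} For a nonempty compact convex set $\X\subset\R^d$ the following statements are equivalent:
\begin{itemize}
\item[\rm(a)] $\X$ is a polytope;
\item[\rm(b)] $u_\a$ converges pointwise for every convex MDP on $\X$ satisfying \textbf{W*} and \textbf{B};
\item[\rm(c)] $V_\a$ converges pointwise for every convex MDP on $\X$ satisfying \textbf{W*} and \eqref{eq:bdd}.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that a convex MDP satisfies \textbf{W*}, $v_\a$ is finite, and, without loss of generality, $c\ge0$. Minimization over $a$ preserves convexity. So, by Theorem~\ref{th:disc}, the functions $v_{N,\a}$ and their limit $v_\a$ are convex. Now (i) follows from Lemma~\ref{lm:GKR} and Corollary~\ref{cor:conv}. On a polytope the finite convex function $U$ is bounded, so (a) implies (b). By Lemma~\ref{lm:GKR} and Theorem~\ref{th:gain}, (a) implies (c).

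Suppose that $\X$ is not a polytope. Then it has distinct extreme points $e_0,e_1,\dots$ converging to a point $e_\infty$ different from all of them. Let $E=\{e_0,e_1,\dots,e_\infty\}$. Define $p(\cdot|e_n)=\delta_{e_{n+1}}$ for $1\le n<\infty$, and $p(\cdot|e)=\delta_e$ for $e\in\{e_0,e_\infty\}$. This kernel is weakly continuous on $E$. By Dugundji's theorem~\cite{Dug}, a continuous map from a closed subset of a metric space to a locally convex space has a continuous extension with values in the convex hull of its range. So $p$ extends to a weakly continuous kernel on $\X$ with $p(E|y)=1$ for all $y$.

Let $\A$ be the compact convex set of probability measures on $\X$, and let $q(\cdot|x,a)=\int p(\cdot|y)a(dy)$. Given a bounded lower semi-continuous function $\gamma$, put $c(x,a)=a(\gamma)$ if $a$ has the mean $x$, and $c(x,a)=+\infty$ otherwise. This MDP is convex and satisfies \textbf{W*} and \eqref{eq:bdd}. At an extreme point $x$, only the action $\delta_x$ has a finite cost. Hence $v_\a(e_1)=\sum_{t\ge0}\a^t\gamma(e_{1+t})$.

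Let $b_n=\sin^2(\ln\ln(n+2))$. For each $\ee\in(0,1)$, $b_m-b_N\to0$ as $N\to\infty$ uniformly in $m\in[\ee N,N/\ee]$. Therefore the means $B_\a(n)=(1-\a)\sum_t\a^tb_{n+t}$ satisfy $B_{1-1/N}(n)-b_N\to0$, and they diverge as $\a\uparrow1$. We make two choices of $\gamma$. In both, $\gamma(e_0)=\gamma(e_\infty)=0$ and $\gamma=1$ outside $E$.

First let $\gamma(e_n)=b_n$ for $1\le n<\infty$. Then $\gamma$ is lower semi-continuous and $V_\a(e_1)=B_\a(1)$. So (c) fails.

Next let $\gamma(e_n)=b_n-b_{n+1}$ for $1\le n<\infty$. These numbers tend to $0$, so $\gamma$ is again lower semi-continuous. The policy $a_t=\delta_{x_t}$ shows that $v_\a\le2$ and $w^*<+\infty$. Put $\psi(e_n)=b_n$ for $1\le n<\infty$, and $\psi=0$ elsewhere. Then $\gamma(y)+\int\psi(z)p(dz|y)$ is nonnegative for all $y$, and it equals $b_n$ at $y=e_n$, $1\le n<\infty$. Hence $\psi\le c+q\psi$, which gives $v^\pi_{N,1}\ge-1$ for all $\pi$ and $N$. Discounted costs are weighted averages of these quantities, so $v_\a\ge-1$. Thus Assumption~\textbf{B} holds. However, $u_\a(e_1)-u_\a(e_0)=v_\a(e_1)=b_1-B_\a(2)$ diverges. So (b) fails.
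\end{proof}

\subsection{Partially observable MDPs}

A partially observable MDP with finite sets of states, actions, and observations reduces to an MDP on the simplex of posterior distributions, and this MDP satisfies Assumption~\textbf{Wu}; see, e.g., \cite{POMDP}. Its value functions are infima of linear functions, so they are concave. Suppose that Assumption~\textbf{B} holds. Then $\{u_\a\}$ is lower semi-equicontinuous by Lemma~\ref{lm:GKR}, and \textbf{LEC}(iii) holds because each $q(\cdot|x,a)$ has a finite support. By Lemma~\ref{lm:sub}, every sequence $\a_n\uparrow1$ has a subsequence satisfying Assumption~\textbf{LEC}.

For such models the values per unit time always converge; see Rosenberg, Solan, and Vieille~\cite{RSV}. The following example shows that the relative value functions may diverge even when they are uniformly bounded. Unlike Example~\ref{ex:sharp}, it has continuous costs. The device of halving a posterior probability at the risk of a reset comes from Ziliotto's counterexample for two-player games~\cite{Zil}.

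\begin{example}
There are five hidden states $r,b,g,B,G$ and two actions, \emph{continue} and \emph{switch}. The decision-maker observes only whether the current state is $r$. In particular, costs are not observed. The transitions and costs are as follows.
\[
\begin{array}{c|cc|cc}
\text{state}&\text{continue}&\text{cost}&\text{switch}&\text{cost}\\ \hline
r,\ b&\frac12\delta_r+\frac14\delta_b+\frac14\delta_g&0&\delta_B&-1\\[2pt]
g&\frac12\delta_r+\frac12\delta_g&0&\delta_G&-1\\[2pt]
B&\delta_B&1&\delta_G&1\\
G&\delta_G&0&\delta_G&1
\end{array}
\]
A negative cost occurs at most once, and $v_\a(\delta_g)=-1$. Switching twice and then continuing costs at most $2$. So $m_\a=-1$, $0\le u_\a\le3$, and Assumption~\textbf{B} holds.

Let $\lambda=1-\a$, $z_0=\delta_r$, and $z_n=2^{-n}\delta_b+(1-2^{-n})\delta_g$ for $n\ge1$. Continuing moves the posterior $z_n$ to $z_{n+1}$ or to $z_0$ with equal probabilities. Switching moves it to $2^{-n}\delta_B+(1-2^{-n})\delta_G$, where the value is $\min\{1,1/s_n\}$ with $s_n=\lambda2^n$. Starting from $z_0$, a stationary policy either never switches, at zero cost, or switches for the first time at the first visit $\tau_n$ to some $z_n$. Conditioning on the first reset gives
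\[
\E\a^{\tau_n}=(\a/2)^n+\sum_{j=1}^n(\a/2)^j\,\E\a^{\tau_n},\qquad\text{that is,}\qquad \E\a^{\tau_n}=\frac{1+\lambda}{\a+2s_n\a^{-n}} .
\]
Therefore
\[
-v_\a(z_0)=\sup_{n\ge0}\ \frac{1+\lambda}{\a+2s_n\a^{-n}}\,\big(1-\a\min\{1,1/s_n\}\big).
\]
Let $\Phi(s)=(1-1/s)^+/(1+2s)$. If $s_n>1/\lambda$, then both the $n$th term and $\Phi(s_n)$ lie in $[0,\lambda]$. If $s_n\le1/\lambda$, then $n\le2\log_2(1/\lambda)$, and $\a^{-n}\to1$ uniformly over such $n$. Hence
\[
u_\a(z_0)=1-\sup_{n\ge0}\Phi(\lambda2^n)+o(1),\qquad\a\uparrow1 .
\]
We have $\Phi=0$ on $(0,1]$, $\Phi<1/13$ on $[6,+\infty)$, and
\[
\Phi(3/2)=\tfrac1{12},\qquad\Phi(2)=\tfrac1{10},\qquad\Phi(3)=\tfrac2{21},\qquad\Phi(4)=\tfrac1{12}.
\]
Thus $u_\a(z_0)\to9/10$ along $\a=1-2^{-k}$, while $u_\a(z_0)\to19/21$ along $\a=1-3\cdot2^{-k}$. In particular, the solution of the ACOE provided by Theorem~\ref{th:acoe} depends on the sequence of discount factors.\hfill$\square$
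\end{example}

\end{document}
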